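# Smart PAC-Learners and Predictable Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A PAC-learner is called smart if, without knowing the domain distribution $D$, it performs nearly as well as the best learner specialized to $D$. Darnstädt and Simon obtained such learners at the price of an exceptional set of distributions, and later counterexamples showed that exceptions are unavoidable in general. We determine the families of distributions on which they can be avoided. Fix a family $\mathcal D$ of distributions over $\{0,1\}^n$ and a factor $a\ge1$, and allow a small additive error and a polynomial increase of the sample size. We prove that every concept class has a learner that comes within factor $a$ of the best specialized error, for every $D\in\mathcal D$, if and only if the members of $\mathcal D$ can be predicted to within the same factor $a$ from polynomially many unlabeled examples. For $a=1$, this means that $\mathcal D$ is learnable in total variation. The equivalence holds in both the realizable and the agnostic setting. We also characterize the families all of whose subfamilies satisfy the polynomial version of a conjecture of Benedek and Itai.

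## 1 Introduction

Let $\mathcal H$ be a concept class over a finite domain $X$. Let $r_D(m)$ be the smallest expected error that can be guaranteed from $m$ labeled examples by a learner who knows the domain distribution $D$. Darnstädt and Simon [7] asked whether a learner who does not know $D$ can keep up with such a specialist. Given any prior on the distributions, they constructed a learner who does so, for each target concept, on most distributions. They regarded the exceptional set as a particularly troublesome limitation of their result. It cannot be removed in general [8,9,12].

The counterexamples use specially designed families of distributions, and they do not tell us what happens for a given family $\mathcal D$. There is an obvious way to be smart on all of $\mathcal D$: estimate $D$, and then behave like a specialist. Since density estimation is usually much harder than classification, one would hope for a cheaper general method. We show that, up to polynomial factors in the sample size, there is none.

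**Our main result:** Let $X=\{0,1\}^n$ and $a\geq1$. Call a learner *$a$-smart on $\mathcal D$* if $\mathrm{poly}(n,m,1/\varepsilon)$ examples suffice for her to guarantee an expected error of at most
$$a\cdot r_D(m)+\varepsilon \tag{1}$$
for *every* $D\in\mathcal D$ and *every* target concept. Call $\mathcal D$ *$a$-predictable* if, for every prior on $\mathcal D$, the posterior mean $P$ of $D$ after $\mathrm{poly}(n,1/\eta)$ unlabeled examples satisfies $D\le aP$, up to an expected mass of $\eta$. This condition does not refer to any concept class. We prove:

> Every concept class has an $a$-smart learner on $\mathcal D$ if and only if $\mathcal D$ is $a$-predictable.

The formal statement is Theorem 11. Its harder direction starts from an arbitrary family that is not $a$-predictable and constructs a class for which knowledge of $D$ saves superpolynomially many labels.

The other direction gives more than (1). If $\mathcal D$ is $a$-predictable, $\gamma>0$ is fixed and $r_D(m)\le\varepsilon$, then error $(1+\gamma)a\varepsilon$ is reached with only $O(m\log^3(1/\varepsilon))$ labels. The remaining examples may be unlabeled, and their number does not depend on the class.

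The result has two limitations.

**Limitation 1:** In [7], failure probabilities are compared at equal sample size. We compare expected errors and allow a larger sample. Computation is ignored.

**Limitation 2:** The characterization concerns all classes at once. A particular class may have a smart learner on an unpredictable family, and our hard classes are obtained by the probabilistic method.

**Relation of our Work to Semi-supervised Learning:** Ben-David, Lu and Pál [3] proposed full knowledge of $D$ as a model of unlimited unlabeled data. Darnstädt, Simon and Szörényi [8] showed that it can save an unbounded factor of labels. Golovnev, Pál and Szörényi [12] showed that the factor is $\Theta(\log n)$ for the projections over $\{0,1\}^n$. In their construction, as in [8,9], each distribution makes one concept large and all others small. Our hard classes have the same shape. What is new is that such a configuration exists inside *every* unpredictable family.

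Dughmi and Pour [10,11] escape the counterexamples by competing only with guarantees that can be certified from unlabeled data. We borrow the form of (1) from them but keep the original benchmark.

**Relation of our Work to PAC-learning under a Family of Distributions:** Benedek and Itai [4] conjectured that a class is learnable under a family whenever it is learnable under each known member, with a uniform bound on the sample size. (They phrased this in terms of metric entropy.) Dudley, Kulkarni, Richardson and Zeitouni [9] refuted the conjecture. Kulkarni and Vidyasagar [16] proved it for totally bounded families and for families with an interior point. Corollary 12 gives a necessary and sufficient condition for its polynomial version to hold on all subfamilies of $\mathcal D$.

Hopkins, Kane, Lovett and Mahajan [15] asked whether PAC-learners must learn the domain distribution. For a fixed class, they placed learnability strictly between two relaxations of density estimation. Our theorem shows that an exact equivalence appears when one asks for smart learners for all classes.

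**Structure of the paper:** Section 2 fixes notation. Section 3 shows that the Bayesian strategies underlying [7] are smart on predictable families. Section 4 turns unpredictable families into hard concept classes. Section 5 derives the characterization and gives examples. Section 6 lists open problems.

## 2 Notations

- $X$ is a finite domain, and $\mathcal D$ is a nonempty set of distributions over $X$. For $f:X\to[0,1]$, we write $D(f)=\sum_xD(x)f(x)$.
- Concepts $h:X\to\{0,1\}$ are identified with subsets of $X$. The error of $g$ for target $h$ is $D(g\oplus h)$, where $\oplus$ is the symmetric difference.
- A *learning function* maps samples to functions $X\to\{0,1\}$. A *learner* is a distribution over learning functions. She is *proper* if her hypotheses belong to $\mathcal H$.
- $r_D(m)$ is the minimum, over learners with $m$ labeled examples, of the maximal expected error over targets in $\mathcal H$.
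- $r^{\rm ag}_D(m)$ is the agnostic counterpart. The labels may follow any conditional distribution, and the loss is the expected error minus the error of the best concept in $\mathcal H$. Clearly $r_D(m)\le r_D^{\rm ag}(m)$.
- A *prior* is a finitely supported probability distribution. A prior $\nu$ on $\mathcal D$ has the mean $P_\nu=\mathbb E_{D\sim\nu}[D]$.
- $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy, with natural logarithms.
- $R\ge1$ is a number such that $I(D;x)\le R$ whenever $D$ is drawn from a prior on $\mathcal D$ and $x\sim D$. For $X=\{0,1\}^n$, we may take $R=n$.
- For $C\ge1$, the *deficit* (or hockey-stick divergence) is
$$d_C(D,Q)=\sum_x\max\{0,\,D(x)-CQ(x)\}.$$
It is convex in each argument, and $d_1$ is the total variation distance. For every $f:X\to[0,1]$,
$$D(f)\le C\,Q(f)+d_C(D,Q). \tag{2}$$

We use the Minimax Theorem [18] in the following form. Let $(f_\theta)$ be continuous convex functions on a compact convex subset of a Euclidean space. If for every prior on $\theta$ some point $z$ satisfies $\mathbb E_\theta f_\theta(z)\le c$, then some point satisfies $f_\theta(z)\le c$ for all $\theta$.

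We also use the Donsker–Varadhan inequality
$$\mathbb E_{P}[\varphi]\le \mathrm{KL}(P\|Q)+\ln\mathbb E_{Q}[e^{\varphi}]. \tag{3}$$

## 3 Posterior Sampling Revisited

**Definition 1** *The family $\mathcal D$ is* $(C,\eta)$-predictable from $u$ examples *if there is a random sample size $\tau\in\{0,\dots,u\}$ such that, for every prior $\mu$ on $\mathcal D$,*
$$\mathbb E\,d_C(D,P_\tau)\le\eta .$$
*Here $D\sim\mu$, the points $x_1,x_2,\dots$ are drawn independently from $D$, and $P_t=\mathbb E[D\mid x_1,\dots,x_t]$. The variable $\tau$ is independent of all of these, and its law does not depend on $\mu$.*

We first relate this notion to ordinary estimators. An *estimator* maps $u$ unlabeled examples to a distribution $Q$.

**Lemma 2** *Let $0<\eta\le1$.*

*(1) If $\mathcal D$ is $(C,\eta)$-predictable from $u$ examples, some estimator satisfies $\mathbb E\,d_C(D,Q)\le\eta$ for all $D\in\mathcal D$.*

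*(2) If some estimator satisfies $\mathbb E\,d_1(D,Q)\le\eta$ for all $D\in\mathcal D$, then $\mathcal D$ is $(1,2\eta)$-predictable from $u$ examples. In particular, every family is $(1,\eta)$-predictable from $\lceil|X|/\eta^2\rceil$ examples.*

*(3) If some estimator satisfies $\mathbb E\,D(\{x:D(x)>CQ(x)\})\le\eta$ for all $D\in\mathcal D$, then $\mathcal D$ is $(C/\eta,2\eta)$-predictable from $u$ examples.*

**PROOF.** Part (1) follows from the Minimax Theorem. For the other parts, take $\tau=u$.

Convexity gives $\mathbb E\,d_1(P_u,Q)\le\mathbb E\,d_1(D,Q)$, so the triangle inequality yields the first claim of (2). The second follows because the empirical distribution satisfies $\mathbb E\,d_1(D,Q)\le\frac12\sqrt{|X|/u}$.

For (3), draw a fresh $x\sim D$. If $D(x)>(C/\eta)P_u(x)$, then $D(x)>CQ(x)$ or $P_u(x)<\eta Q(x)$. Given the sample, $x$ has law $P_u$, so the second event has probability at most $\eta$. □

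In [7], the opponent chooses the target independently of the distribution, so that the posterior of the target does not involve $D$. To cover all pairs $(D,h)$, we must let him correlate the two choices. Predictability will compensate for this.

For the rest of this section, let $\mathcal D$ be $(C,\eta)$-predictable from $u$ examples. Fix $\mathcal H$, $m\ge1$, $0<\varepsilon\le1$ and $0<\gamma\le1/10$, and set
$$\Lambda=\Big\lceil\ln\frac1{\gamma\varepsilon}\Big\rceil,\qquad k=\Big\lceil\frac{3C\Lambda}{\gamma^2}\Big\rceil,\qquad T=\Big\lceil\frac{3km\Lambda}{\gamma^2}\Big\rceil,$$
$$C_1=\frac{C}{(1-\gamma)^2},\qquad \alpha=C_1\varepsilon+\gamma\varepsilon+\frac{2\eta}{\gamma}.$$
Let $(D,h)$ be drawn from a prior on $\{D\in\mathcal D:r_D(m)\le\varepsilon\}\times\mathcal H$.

A *record* $\sigma$ is the random list of the blocks of examples seen so far. It is *good* if $\mathbb E\,d_C(D,P_\sigma)\le\eta$, where $P_\sigma=\mathbb E[D\mid\sigma]$. Appending $\tau$ unlabeled examples to any record makes it good, by Definition 1 applied to the posterior of $D$.

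We consider two strategies, as in [13]. *Posterior sampling*, the strategy used in [7], returns a concept drawn from the posterior of $h$. The *Bayes rule* assigns to each point its more probable label, given $\sigma$ and given that this point is the next example. Their expected errors, averaged also over $\sigma$, are denoted by $\rho(\sigma)$ and $\beta(\sigma)$, respectively.

**Lemma 3** *Let $\sigma$ be good. Draw $D_1,\dots,D_k$ independently from the posterior of $D$ given $\sigma$, and let $Q$ be their average. Then $\mathbb E\,d_{C_1}(D,Q)\le\gamma\varepsilon+2\eta/\gamma$.*

**PROOF.** Condition on $\sigma$, and write $P=P_\sigma$. Call $x$ *regular* if $P(x)>0$ and
$$\mathbb E[\max\{0,D(x)-CP(x)\}\mid\sigma]\le\gamma P(x).$$
Since $\sigma$ is good, the other points have expected $P$-mass at most $\eta/\gamma$.

For regular $x$, the independent variables $\min\{1,D_l(x)/(CP(x))\}$ have mean at least $(1-\gamma)/C$. By the Chernoff bound, their average is below $(1-\gamma)^2/C$ with probability at most $e^{-\gamma^2k/(3C)}\le\gamma\varepsilon$. Hence the set $B=\{x:Q(x)<(1-\gamma)^2P(x)\}$ satisfies $\mathbb E\,P(B)\le\gamma\varepsilon+\eta/\gamma$.

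Given $\sigma$, the set $B$ is independent of $D$, so $\mathbb E\,D(B)=\mathbb E\,P(B)$. The claim now follows from $d_{C_1}(D,Q)\le d_C(D,P)+D(B)$. □

A *round* appends $s$ labeled examples to the record, with $s$ uniform in $\{0,\dots,T-1\}$, and then $\tau$ unlabeled examples. Both sizes are drawn afresh and independently.

**Lemma 4** *Let $\sigma'$ result from a good record $\sigma$ by one round. Then $\sigma'$ is good, $\beta(\sigma')\le b$ and $\rho(\sigma')\le\alpha+b$, where*
$$b=(1+\gamma)\alpha+\frac\gamma2\big(\rho(\sigma)+\alpha\big).$$

**PROOF.** We have already noted that $\sigma'$ is good. For the error bounds, we consult $k$ imaginary specialists and show that the round reveals most of what they know.

Draw $D_1,\dots,D_k$ and $Q$ as in Lemma 3. For each $l$, draw $m$ points from $D_l$ and a learning function from an optimal learner for $D_l$. Let $W$ collect all these choices. Given $\sigma$, it is independent of $(D,h)$ and of all real examples. Let $Z$ be the vector of the $km$ labels that $h$ assigns to the imaginary points. The pair $(W,Z)$ determines the specialists' hypotheses $g_1,\dots,g_k$, and hence the function
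$$q(x)=\frac{\sum_lD_l(x)g_l(x)}{\sum_lD_l(x)}\qquad(0/0:=0).$$
For $f=|q-h|$, we have
$$\mathbb E\,Q(f)\le\frac1k\sum_l\mathbb E\,D_l(g_l\oplus h)\le\varepsilon .$$
Since $P_{\sigma'}=\mathbb E[D\mid\sigma',W]$, convexity gives $\mathbb E\,d_{C_1}(P_{\sigma'},Q)\le\mathbb E\,d_{C_1}(D,Q)$. Thus (2) and Lemma 3 yield
$$\mathbb E\,D(f)\le\alpha\qquad\text{and}\qquad\mathbb E\,P_{\sigma'}(f)\le\alpha. \tag{4}$$

Next we bound the entropy of $Z$. Write $\rho=\rho(\sigma)$. Given $\sigma$, an imaginary point $\xi$ has law $P_\sigma$ and is independent of $h$. Guess $h(\xi)$ by drawing from the conditional law of the next label, given $\sigma$ and given that the next point is $\xi$. The guess is wrong with probability $\rho$. Therefore
$$H(h(\xi)\mid\sigma,\xi)\le\rho\ln(e/\rho)\le\gamma\varepsilon+\Lambda\rho\le\Lambda(\rho+\alpha),$$
where the middle inequality uses the tangent at $\gamma\varepsilon$. It follows that $H(Z\mid\sigma,W)\le km\Lambda(\rho+\alpha)$.

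Let $(x,y)$ be a fresh labeled example, and put $J=I(Z;(x,y)\mid\sigma',W)$. Let $U$ be the unlabeled block of the round, and regard its labeled block as the first $s$ of $T$ examples $e_1,\dots,e_T$. The chain rule gives
$$J=\frac1T\,I(Z;e_1,\dots,e_T\mid\sigma,W,U)\le\frac{\gamma^2}{3}(\rho+\alpha). \tag{5}$$

Now draw $(x',y')$ from the conditional law of $(x,y)$ given $\sigma'$, independently of everything else, and put $b'=\mathbb E|q(x')-y'|$. The relative entropy between the laws of $(\sigma',W,Z,x,y)$ and $(\sigma',W,Z,x',y')$ equals $J$. Apply (3) with $\varphi=-\gamma|q(x)-y|$. Using (4) and the inequality $e^{-\gamma t}\le1-\gamma t/(1+\gamma)$ for $t\in[0,1]$, we obtain
$$-\gamma\alpha\le J-\frac{\gamma}{1+\gamma}\,b'.$$
By (5), $b'\le(1+\gamma)(\alpha+J/\gamma)\le b$.

Given $\sigma'$, the function $q$ is independent of $(x',y')$, so it cannot outperform the Bayes rule on this example. Hence $\beta(\sigma')\le b'$. Finally,
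$$\rho(\sigma')=\Pr[h(x')\ne y']\le\mathbb E\,P_{\sigma'}(f)+b'\le\alpha+b.\qquad\square$$

**Theorem 5** *Let $\mathcal D$ be $(C,\eta)$-predictable from $u$ examples. For all $\mathcal H,m,\varepsilon,\gamma$ as above, there is a learner who uses $O(Cm\Lambda^3/\gamma^4)$ labeled and $(\Lambda+2)u$ unlabeled examples, and whose expected error is at most*
$$(1+9\gamma)\,C\varepsilon+3\eta/\gamma$$
*for every target and every $D\in\mathcal D$ with $r_D(m)\le\varepsilon$. A proper learner achieves twice this bound.*

**PROOF.** By the Minimax Theorem, it suffices to achieve the bounds on average over an arbitrary prior. Start with $\tau$ unlabeled examples, and perform $\Lambda+1$ rounds.

Lemma 4 implies $\rho(\sigma')\le3\alpha+\rho(\sigma)/4$. After $\Lambda$ rounds, we therefore have $\rho\le4\alpha+4^{-\Lambda}\le5\alpha$. In the last round,
$$b\le(1+4\gamma)\alpha\le(1+4\gamma)\big((1+3.5\gamma)C\varepsilon+2\eta/\gamma\big)\le(1+9\gamma)C\varepsilon+3\eta/\gamma .$$
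The Bayes rule has expected error at most $b$. Posterior sampling, which is proper, has expected error at most $\alpha+b\le2b$. □

## 4 Unpredictable Families

We now look for distributions $D_1,\dots,D_N\in\mathcal D$ and concepts $h_1,\dots,h_N$ such that $h_i$ is large under $D_i$ and small under every other $D_j$. Two requirements compete here. The number $N$ must be so large that a sample does not reveal $i$, and so small that the $N^2$ possible overlaps can all be avoided. An arbitrary prior that witnesses unpredictability gives no control over these overlaps. We proceed in three steps:

1. Every prior decomposes into *spread* priors, under which overlaps are exponentially rare.
2. If all spread priors have a small deficit, then the family is predictable.
3. A random selection from a spread prior with a large deficit yields a hard class.

### 4.1 Spread Priors

**Definition 6** *A prior $\nu$ on $\mathcal D$ is* $\lambda$-spread *if, for all $A\subseteq X$ and $s\ge0$,*
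$$\ln\mathbb E_{D\sim\nu}\big[e^{s\lambda D(A)}\big]\le\lambda P_\nu(A)(e^s-1). \tag{6}$$

Thus $D(A)$ obeys the Chernoff bound for the frequency of $A$ among $\lambda$ independent points. Comparing the terms of order $s^2$ in (6) gives
$$\operatorname{Var}_\nu[D(x)]\le P_\nu(x)/\lambda . \tag{7}$$

The name, and the idea of conditioning until a distribution is spread, come from work on sunflowers [1]. The next proof uses the convex envelope method of [19] and its connection with strong data processing inequalities [2].

**Lemma 7** *Let $D$ be drawn from a prior $\mu$, and let $\lambda>0$. There is a finite random variable $V$, jointly distributed with $D$, such that every conditional law of $D$ given $V$ is $\lambda$-spread and, for a fresh point $x\sim D$,*
$$I(V;D)\le\lambda\,I(V;x).$$

**PROOF.** For priors $\nu$ on the support of $\mu$, put $F(\nu)=\lambda H(P_\nu)-H(\nu)$. Among the finite decompositions $\mu=\sum_vw_v\nu_v$ into priors, with weights $w_v>0$, choose one that minimizes $\sum_vw_vF(\nu_v)$. It exists because the convex hull of the graph of $F$ is compact. Let $V$ be the index of the component. Comparison with the trivial decomposition gives
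$$I(V;D)-\lambda I(V;x)=\sum_vw_vF(\nu_v)-F(\mu)\le0 .$$

Let $\nu$ be a component, and let $\nu'$ be any prior on its support. For small $\theta>0$, we can write $\nu=\theta\nu'+(1-\theta)\nu''$ with a prior $\nu''$. Splitting $\nu$ in this way cannot decrease the objective. Expressing the entropy differences by relative entropies, and dropping a nonnegative term on the left, we get
$$\lambda\theta\,\mathrm{KL}(P_{\nu'}\|P_\nu)\le\theta\,\mathrm{KL}(\nu'\|\nu)+(1-\theta)\,\mathrm{KL}(\nu''\|\nu).$$
The last term is $O(\theta^2)$. Hence $\lambda\,\mathrm{KL}(P_{\nu'}\|P_\nu)\le\mathrm{KL}(\nu'\|\nu)$.

Now choose $\nu'(D)$ proportional to $e^{s\lambda D(A)}\nu(D)$. By (3),
$$\begin{aligned}\ln\mathbb E_\nu\big[e^{s\lambda D(A)}\big]&=s\lambda P_{\nu'}(A)-\mathrm{KL}(\nu'\|\nu)\\&\le\lambda\big(sP_{\nu'}(A)-\mathrm{KL}(P_{\nu'}\|P_\nu)\big)\\&\le\lambda\ln\big(1+P_\nu(A)(e^s-1)\big),\end{aligned}$$
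which implies (6). □

After sufficiently many examples, revealing $V$ hardly changes the posterior mean. This follows from a telescoping argument of the kind used in correlation rounding [17].

**Lemma 8** *Let $\lambda,u$ be positive integers, and let $0<\gamma\le1/10$. Suppose that every $\lambda$-spread prior $\nu$ on $\mathcal D$ satisfies $\mathbb E_\nu\,d_{C_0}(D,P_\nu)\le\eta_0$. Then $\mathcal D$ is*
$$\Big((1+\gamma)C_0,\ \eta_0+\frac{36\lambda R}{\gamma^2u}\Big)\text{-predictable from $u$ examples.}$$

**PROOF.** Let $\tau$ be uniform in $\{0,\dots,u-1\}$. Fix a prior, write $x^t=(x_1,\dots,x_t)$, and put
$$\kappa_t=I(D;x_{t+1}\mid x^t)=H(x_{t+1}\mid x^t)-H(x_1\mid D).$$
This sequence is nonincreasing and lies in $[0,R]$.

Fix $t$, and apply Lemma 7 to the posterior given $x^t$. With $J_t=I(V;x_{t+1}\mid x^t)$, we have
$$I(V;D\mid x^t)\le\lambda J_t\qquad\text{and}\qquad I(D;x_{t+1}\mid x^t,V)=\kappa_t-J_t .$$
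Let $S$ consist of the next $2\lambda$ points. Given $D$, they are independent of each other and of $(x^t,V)$. Therefore
$$2\lambda\kappa_{t+2\lambda}\le I(D;S\mid x^t)=I(V;S\mid x^t)+I(D;S\mid x^t,V)\le\lambda J_t+2\lambda(\kappa_t-J_t).$$
Thus $J_t\le2(\kappa_t-\kappa_{t+2\lambda})$, and consequently $\sum_{t<u}J_t\le4\lambda R$.

Let $P'=\mathbb E[D\mid x^t,V]$ and $G=\{x:P'(x)>(1+\gamma)P_t(x)\}$. Then
$$J_t=\mathbb E\,\mathrm{KL}(P'\|P_t)\ge\mathbb E\sum_x\Big(\sqrt{P'(x)}-\sqrt{P_t(x)}\Big)^2\ge\frac{\gamma^2}9\,\mathbb E\,P'(G)=\frac{\gamma^2}9\,\mathbb E\,D(G).$$
Moreover, $d_{(1+\gamma)C_0}(D,P_t)\le d_{C_0}(D,P')+D(G)$. The law of $D$ given $(x^t,V)$ is $\lambda$-spread, so the right-hand side has expectation at most $\eta_0+9J_t/\gamma^2$. Averaging over $t$ completes the proof. □

### 4.2 From Spread Priors to Hard Classes

**Theorem 9** *Let $0<\gamma\le1/10$, $0<\eta\le1$ and $C\ge(1+\gamma)^2$, and let $M\ge1$ be an integer. Suppose that $\mathcal D$ is not $(C,\eta)$-predictable from*
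$$u=\Big\lceil 40000\,\frac{CMR^2}{\gamma^7\eta^4}\Big\rceil \tag{8}$$
*examples. Then there are $D_1,\dots,D_N\in\mathcal D$ and a class $\mathcal H=\{\emptyset,h_1,\dots,h_N\}$ with $\ln|\mathcal H|\le401MR/(\gamma\eta)$ such that the following holds:*

*(1) For all $j$ and $m\ge1$,*
$$r_{D_j}(m)\le r^{\rm ag}_{D_j}(m)\le(1+4\gamma)\frac{\eta}{8C}+\frac1{\sqrt m}.$$

*(2) If $j$ is uniformly random, every learner who receives $M$ examples from $D_j$, labeled by $h_j$, has expected error at least $(1-4\gamma)\eta/8$.*

**PROOF.** Set
$$C_0=\frac C{1+\gamma},\quad \lambda=\Big\lceil\frac{512\,CMR}{\gamma^5\eta^3}\Big\rceil,\quad\theta=\frac{\gamma^3\eta^2}{32M},\quad p=\frac\eta{8C_0},\quad\Gamma=\frac{MR}{\gamma\eta}.$$
Since $36\lambda R/(\gamma^2u)\le\eta/2$, Lemma 8 provides a $\lambda$-spread prior $\nu$ whose mean $P$ satisfies $\mathbb E_\nu\,d_{C_0}(D,P)>\eta/2$.

*Step 1: Sets of light, underestimated points.* Suppose that $D(x)>C_0P(x)$ and $D(x)>\theta$. Since $C_0\ge1+\gamma$, we have
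$$D(x)\le\frac{2\,(D(x)-P(x))^2}{\gamma^2\theta}.$$
By (7), such points have expected $D$-mass at most $2/(\gamma^2\theta\lambda)\le\eta/8$. Hence the set $\{x:C_0P(x)<D(x)\le\theta\}$ has expected $D$-mass at least $3\eta/8$. The event $\mathcal E$ that its mass is at least $\eta/4$ therefore satisfies $\nu(\mathcal E)\ge\eta/8$.

As $\theta\le\gamma\eta/4$, we can choose for each $D\in\mathcal E$ a subset $A_D$ of this set with
$$(1-\gamma)\eta/4\le D(A_D)\le\eta/4 .$$
Then $P(A_D)\le2p$.

*Step 2: A hard prior on pairs.* Draw $D$ from $\nu$ conditioned on $\mathcal E$, and let $h$ be a uniformly random subset of $A_D$. A test point lies in $A_D$ and differs from all $M$ sample points with probability at least
$$(1-M\theta)D(A_D)\ge(1-\gamma)^2\eta/4.$$
In that case its label is a fair coin, independent of the learner's prediction. Thus every learner has expected error at least $(1-2\gamma)\eta/8$.

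Given $D$, the variable $P(h)$ has mean at most $p$ and variance $\frac14\sum_{x\in A_D}P(x)^2\le\theta p/(2C_0)$. By Chebyshev's inequality, it exceeds $p_1=(1+\gamma)p$ with probability at most $4\theta/(\gamma^2\eta)\le\gamma\eta/8$. Whenever this happens, replace $h$ by $\emptyset$, and call the resulting prior on pairs $\pi$. Under $\pi$, we always have $P(h)\le p_1$, and every learner has expected error at least $(1-3\gamma)\eta/8$.

*Step 3: A random selection has small overlaps.* Draw $N=\lceil e^{400\Gamma}\rceil$ independent pairs $(D_i,h_i)$ from $\pi$. For $i\ne j$, the distribution $D_j$ is independent of $h_i$, and its law is bounded by $(8/\eta)\nu$. Markov's inequality and (6) with $s=\gamma/2$ give
$$\Pr[D_j(h_i)>(1+\gamma)p_1]\le\frac8\eta\,e^{\lambda p_1(e^s-1-s-s\gamma)}\le\frac8\eta\,e^{-\lambda p_1\gamma^2/4}\le\frac8\eta\,e^{-1600\Gamma}.$$
By the union bound, with probability greater than $1/2$,
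$$D_j(h_i)\le(1+\gamma)^3\frac{\eta}{8C}\le(1+4\gamma)\frac\eta{8C}\qquad\text{for all }i\ne j. \tag{9}$$

*Step 4: A random selection is still hard.* This is the soft covering argument of information theory [20,6]. Let $Y$ be a sequence of $M+1$ labeled examples. Let $\Phi_{D,h}$ be its law for the pair $(D,h)$, and let $\Phi=\mathbb E_\pi\Phi_{D,h}$.

For $(D,h)\sim\pi$ and $Y\sim\Phi_{D,h}$, put $\iota=\ln(\Phi_{D,h}(Y)/\Phi(Y))$. Then
$$\mathbb E\,\iota=I((D,h);Y)\le(M+1)(R+\ln2).$$
The negative part of $\iota$ has expectation at most $\mathbb E\,e^{-\iota}\le1$. Its positive part therefore has expectation at most $5MR$, so that $\Pr[\iota>200\Gamma]\le\gamma\eta/40$.

Let $\widehat\Phi=\frac1N\sum_i\Phi_{D_i,h_i}$. Split each $\Phi_{D,h}$ according to whether $\iota>200\Gamma$. The parts with $\iota>200\Gamma$ contribute at most $\gamma\eta/40$ to $\mathbb E\,d_1(\widehat\Phi,\Phi)$. The average of the other parts has variance at most $e^{200\Gamma}\Phi(y)^2/N$ at each sequence $y$. It thus contributes at most $\frac12e^{-100\Gamma}\le\gamma\eta/200$. By Markov's inequality, with probability greater than $1/2$,
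$$d_1(\widehat\Phi,\Phi)\le\gamma\eta/8. \tag{10}$$

*Step 5: Conclusion.* Fix a selection that satisfies (9) and (10). The expected error of a learner is the expectation of a $[0,1]$-valued function of $Y$. Hence Step 2 and (10) prove assertion (2).

By (9), every concept in $\mathcal H$ is within $D_j$-distance $(1+4\gamma)\eta/(8C)$ of $\emptyset$ or of $h_j$. The specialist for $D_j$ returns whichever of these two has the smaller empirical error. The difference of the two empirical errors has standard deviation at most $1/\sqrt m$. In expectation, she therefore loses at most $1/\sqrt m$ against the better of the two. This proves assertion (1). □

**Remark 10** *There is no conflict with [7, Theorem 10], where the exceptional set may depend on the target: each $h_i$ is large under only one of the $N$ distributions. Assertion (2) is an average over $j$, however. It therefore also rules out learners who succeed, for all targets at once, on all but a sufficiently small fraction of the $D_j$.*

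## 5 Smart PAC-Learners without Exceptions

Let $\mathcal D=(\mathcal D_n)$, where $\mathcal D_n$ is a family of distributions over $\{0,1\}^n$. We call $\mathcal D$ *$a$-predictable* if there is a polynomial $u$ such that $\mathcal D_n$ is $(a,\eta)$-predictable from $u(n,1/\eta)$ examples, for all $n$ and $0<\eta\le1$.

A sequence of classes $(\mathcal H_n)$ *has an $a$-smart learner on $\mathcal D$* if there is a polynomial $p$ with the following property. For all $n,m$ and $0<\varepsilon\le1/2$, some learner with $p(n,m,1/\varepsilon)$ labeled examples has expected error at most $a\,r_D(m)+\varepsilon$ for all $D\in\mathcal D_n$ and $h\in\mathcal H_n$. The polynomial may depend on the sequence of classes. An *agnostic* $a$-smart learner has agnostic loss at most $a\,r_D^{\rm ag}(m)+\varepsilon$ for all $D\in\mathcal D_n$ and all conditional label distributions.

**Theorem 11** *For every $\mathcal D$ and every $a\ge1$, the following are equivalent:*

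*(i) $\mathcal D$ is $a$-predictable.*

*(ii) Every sequence of classes has an $a$-smart learner on $\mathcal D$.*

*(iii) Every sequence of classes has an agnostic $a$-smart learner on $\mathcal D$.*

*For $a=1$, these hold if and only if the members of $\mathcal D_n$ can be estimated to expected total variation distance $\eta$ from $\mathrm{poly}(n,1/\eta)$ examples.*

**PROOF.** (i)⇒(ii). Put $\gamma=\varepsilon/10$ and $\eta=\gamma\varepsilon$. For $j=1,\dots,\lfloor1/\varepsilon\rfloor$, run the learner of Theorem 5 with accuracy parameter $j\varepsilon$. Random guessing shows that $r_D(m)\le1/2$, so some $j$ satisfies $r_D(m)\le j\varepsilon\le r_D(m)+\varepsilon$. The corresponding hypothesis has expected error at most $a\,r_D(m)+5a\varepsilon$.

Select the empirically best hypothesis on $O(\varepsilon^{-2}\log(1/\varepsilon))$ fresh examples. By Hoeffding's inequality, this costs at most $\varepsilon$ in expectation. Rescaling $\varepsilon$ gives (ii).

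(ii)⇒(iii). We use the reduction of [14]. Suppose that the smart learner needs $M$ examples. Draw $M$ points, run her on all $2^M$ labelings, and select the empirically best output on $O(M/\varepsilon^2)$ fresh examples. One of the labelings comes from a best concept $h^*\in\mathcal H_n$. The output for this labeling has expected distance at most $a\,r_D(m)+\varepsilon$ from $h^*$. Hence the agnostic loss is at most $a\,r^{\rm ag}_D(m)+2\varepsilon$.

(iii)⇒(i). Suppose that (i) fails. For an integer $j\ge2$, consider the parameters
$$C=a+\eta,\qquad\gamma=\frac{\eta}{32a},\qquad M=\lceil(jn/\eta)^j\rceil,\qquad R=n .$$
For fixed $j$, the number $u$ in (8) is polynomially bounded in $n$ and $1/\eta$. So there are $n=n_j$ and $\eta=\eta_j\le1/2$ such that $\mathcal D_n$ is not $(a,2\eta)$-predictable from $u$ examples. Since $d_a\le d_{a+\eta}+\eta$, it is not $(C,\eta)$-predictable from $u$ examples either.

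Lemma 2(2) forces $n_j\to\infty$. Passing to a subsequence, we may assume that the $n_j$ are distinct. Let $\mathcal H_{n_j}$ be the class given by Theorem 9, and use trivial classes for all other $n$. We have
$$(1-4\gamma)\frac\eta8-a(1+4\gamma)\frac{\eta}{8C}\ge\frac\eta8\Big(1-\frac aC-8\gamma\Big)\ge\frac{\eta^2}{32a}.$$
Take $\varepsilon=\eta^2/(128a)$ and $m=\lceil(a/\varepsilon)^2\rceil$. By Theorem 9, no learner with $M$ examples guarantees a loss of at most $a\,r^{\rm ag}_D(m)+\varepsilon$ throughout $\mathcal D_n$. But every fixed polynomial in $n,m,1/\varepsilon$ is smaller than $M$ once $j$ is large. Thus (iii) fails.

The last assertion follows from parts (1) and (2) of Lemma 2. □

Letting the factor $C$ grow leads to the question of Benedek and Itai. Condition (ii) below bounds the quantity that is called the coverage profile in [5].

**Corollary 12** *The following are equivalent:*

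*(i) For all subfamilies $\mathcal D'_n\subseteq\mathcal D_n$ and all classes $\mathcal H_n$: if $\mathrm{poly}(n,1/\varepsilon)$ examples suffice for expected error $\varepsilon$ under every known $D\in\mathcal D'_n$, with one polynomial for all $D$, then the same holds when $D\in\mathcal D'_n$ is unknown.*

*(ii) There is a polynomial $p=p(n,1/\eta)$ such that, for all $n$ and $\eta$, some estimator with $p$ examples satisfies $\mathbb E\,D(\{x:D(x)>p\,Q(x)\})\le\eta$ for all $D\in\mathcal D_n$.*

**PROOF.** Assume (ii). By Lemma 2(3), $\mathcal D_n$ is $(p/\eta,2\eta)$-predictable from $p$ examples. Theorem 5 with $\gamma=1/10$ and $\varepsilon=\eta^2/p$ yields expected error $O(\eta)$ on $\mathcal D_n'$ from polynomially many examples.

Now assume that (ii) fails. Note that $D(\{x:D(x)>2CQ(x)\})\le2\,d_C(D,Q)$. By Lemma 2(1), there are no polynomials $C$ and $u$ such that $\mathcal D_n$ is always $(C,\eta)$-predictable from $u$ examples. Choose $n_j$ and $\eta_j$ as in the previous proof, now with $\gamma=1/10$ and $C=M=\lceil(jn/\eta)^j\rceil$. Take the classes and subfamilies given by Theorem 9.

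Without knowledge of $D$, expected error $\eta/16$ requires more than $M$ examples, so no polynomial suffices.

With knowledge of $D$, $O(\varepsilon^{-3})$ examples suffice for every $\varepsilon$. For $\varepsilon\ge2/M$, this follows from $r_D(m)\le1/M+1/\sqrt m$. For $\varepsilon<2/M$, we have $\ln|\mathcal H_n|=O(M^2)=O(\varepsilon^{-2})$, and any consistent proper learner has expected error at most $(1+\ln|\mathcal H_n|)/m$. Thus (i) fails. □

**Example 13** Predictability can often be decided by symmetry. Let $B$ be a uniformly random subset of size $\lfloor\delta|Y|\rfloor$ of a set $Y\subseteq X$. Let $D_B$ equal $w_1$ on $B$ and $w_0$ on $Y\setminus B$, and let it be independent of $B$ outside $Y$. After $t\le|B|/2$ examples, each unseen point of $Y$ belongs to $B$ with posterior probability at most $2\delta$. Hence
$$d_a(D_B,P_t)\ge\frac{|B|}2\,\big(w_1-aw_0-2a\delta w_1\big). \tag{11}$$

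*Nearly uniform distributions.* Fix $b>1$, and let $\mathcal D_n$ consist of all $D$ with $2^{-n}/b\le D(x)\le b\,2^{-n}$ for all $x$. This family is $b^2$-predictable without any examples. For $a<b^2$, take $|Y|=\lfloor(1-1/b)2^n\rfloor$, $w_1=b\,2^{-n}$, $w_0=2^{-n}/b$ and a small constant $\delta$, and spread the remaining mass uniformly outside $Y$. Then (11) stays above a positive constant for exponentially many examples. So all classes have $a$-smart learners on this family exactly when $a\ge b^2$. In particular, every real number greater than $1$ occurs as the optimal factor of some family.

*Monotone distributions.* Let $\mathcal D_n$ consist of all $D$ with $D(x)\le D(x')$ whenever $x\le x'$ coordinatewise. Given $a$, put $\delta=1/(4a)$, and let $Y$ be the set of points with exactly $\lfloor\delta n\rfloor$ zeros. Let $D_B$ be uniform on the union of $B$ and the set of points with fewer zeros. The latter set has at most $2\delta|Y|$ elements, so (11) is at least $1/16$ for large $n$. Thus no constant factor is achievable. By Theorem 9, for every $a$ there are classes on which a learner who does not know $D$ needs $2^{\Omega(n)}$ examples to come within factor $a$ of what the specialists achieve with $O(1)$ examples.

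## 6 Open Problems

- Theorem 9 depends on the domain only through $R$, and for fixed $C,\gamma,\eta,R$ the bound (8) is linear in $M$. Can the dependence on $R$ be removed? This is the main obstacle to a characterization on infinite domains.
- For proper learners, Theorems 5 and 9 locate the optimal factor between that of improper learners and twice that value. Determine it exactly.
- What is the smallest power of $\log(1/\varepsilon)$ that can appear in the label bound of Theorem 5?
- For which families can the hard classes be chosen from a natural collection, such as decision trees or intersections of halfspaces?
- Is there a corresponding equivalence for learners and estimators that run in polynomial time?
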